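# Ranking with TensorLog: Proof Counting Meets Possible Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

TensorLog scores the answers to a query by a weighted count of proofs, a cheap substitute for their possible-worlds probabilities. We ask how large a TensorLog program must be, given the best weights and any auxiliary rules and facts, to put the answers in the same order as those probabilities. For $\ell$ weighted join rules over $m$ certain facts, the worst-case size is $m^{2-1/\ell}$, up to logarithmic factors. For single polytree rules with distinct predicates over uncertain facts, we give a complete classification: approximate ranking takes either linear or nearly quadratic size. For a chain of three literals, and for path-finding on a grid, nearly quadratic size is needed just to keep answers of probability at most 0.01 from outranking answers of probability at least 0.99. The lower bounds hold at every depth and use no complexity assumption. They require only that the program tell likely answers from impossible ones by a small margin.

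## 1 Introduction

### 1.1 Motivation

TensorLog (Cohen, Yang, & Mazaitis, 2017) makes logical inference differentiable by counting proofs. Its authors present this as an efficient approximation to the possible-worlds semantics of ProbLog (Fierens et al., 2015), and rely on learned weights to make the approximation useful. This paper asks how much of the difference between the two semantics learning can remove.

```
recommend(User,Film) :- likes(User,Actor), actedIn(Actor,Film), on1(R).
recommend(User,Film) :- follows(User,Critic), praised(Critic,Film), on2(R).
```

*Figure 1: Two weighted rules. Each of `on1` and `on2` has one fact, of probability 1/2. All other facts are certain.*

Take the theory in Figure 1. Under possible worlds, a film supported by both rules has probability 3/4. A film supported by one rule has probability 1/2, however many proofs it has. Proof counting instead puts a film with five liked actors and no praise above a film with one liked actor and one favorable critic.

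A learner could try to repair this by changing the weight of every fact. We allow it much more: it may invent constants, facts and rules, and may take unlimited time. We also ask for little, since only the order of the answers to each query must be right. Even so, on a database of $m$ facts, the repair for Figure 1 can require a program of size about $m^{3/2}$. That size always suffices.

### 1.2 Approach and Contributions

The #P-hardness of possible-worlds inference does not settle our question. The weights are chosen after the database is known, so a program of size $O(m^2)$ can store every probability. Standard lower bounds for monotone circuits do not settle it either. They use the zeros or the exact values of the matrix being computed, whereas proof counting already gets the zeros right, and a ranking leaves the other values free.

Section 2 states three results: the exact exponent for weighted join rules, a classification of single rules, and a nearly quadratic bound for the grid task. Section 3 gives the upper bounds.

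The lower bounds all come from one theorem, proved in Section 4. We construct databases on which the average scores of any network of size somewhat below $m^{2-1/D}$ behave like a polynomial of degree less than $D$ in the proof counts. It then suffices to show that no such polynomial orders the answers correctly. The theorem also covers negative weights, provided that cancellation is limited.

## 2 Background

### 2.1 Probabilistic DBs

A *database* is a set of $m$ unary and binary facts, each with a probability in $(0,1]$. Its constants are those that occur in its facts. A fact of probability 1 is *certain*. A *theory* is a set of function-free Horn clauses defining a binary predicate `p`.

Keep each fact independently with its probability, and let $P(x,y)$ be the probability that `p(x,y)` is derivable. We call $x$ a *query* and $y$ an *answer*. The answer is *impossible* if $P(x,y)=0$.

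A clause is *polytree-limited* if the factor graph joining its body literals to their arguments is a forest. In particular, a binary literal has two distinct variables. This is the form of the restriction that TensorLog's belief propagation uses.

### 2.2 TensorLog programs as linear networks

A *network* is a directed acyclic graph with real weights on its wires, and with distinct input and output nodes for the queries and answers. The *score* $B(x,y)$ is the sum, over paths from input $x$ to output $y$, of the product of the weights on the path. The *size* is the number of wires. We write $\bar B$ for the scores obtained by replacing every weight by its absolute value.

Suppose that a polytree-limited TensorLog program unrolls to $L$ vector operations and uses $m'$ facts. Its proof counts are then computed by a nonnegative network of size $O(Lm')$. Indeed, in a tree, at most one factor of each component-wise product depends on the input. Every message is therefore either a fixed nonnegative vector or a linear function of the input. Each operation on messages of the second kind is a sum, or a multiplication by a relation matrix, its transpose, a fixed diagonal matrix, or the all-ones matrix. Each takes $O(m')$ wires.

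Conversely, a nonnegative *two-layer* network is the clause `p(X,Y) :- a(X,T), b(T,Y)` with one weighted fact per wire. All our upper bounds have this form.

TensorLog turns scores into responses by normalization, a softmax, or a sigmoid with a bias. All three preserve the order of the answers to a query, so our results apply to each.

### 2.3 Ranking tasks

Let $K\ge1$ and $0<\eta_0<\eta_1\le1$. We consider two tasks.

- **$K$-ranking:** $B(x,y)\ge B(x,y')$ whenever $P(x,y)>K\,P(x,y')$. The case $K=1$ is *exact ranking*.
- **$(\eta_0,\eta_1)$-separation:** $B(x,y)\ge B(x,y')$ whenever $P(x,y)\ge\eta_1$ and $P(x,y')\le\eta_0$.

If $K<\eta_1/\eta_0$, then $K$-ranking implies separation. A network fails a task only by strictly inverting two answers. Our upper bounds achieve strict inequalities.

Constant scores must be excluded. A network has *margin* $\gamma$ if
$$B(x,y)-B(x,y')>\gamma\Lambda\qquad\text{whenever }P(x,y)\ge\tfrac12\text{ and }P(x,y')=0.$$
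Here $\Lambda=B(x,y)$ if all weights are nonnegative, and $\Lambda=\max_{y''}\bar B(x,y'')$ otherwise. No gap is required between two possible answers.

A nonnegative network is *faithful* if $B(x,y)>0$ exactly when $P(x,y)>0$. Any TensorLog program with positive weights that derives the same answers as the original theory is faithful. A faithful network has margin $1/2$.

A task is *$e$-hard* for a theory if there is a constant $C$ with the following property. For all large $m$ and all $\gamma\in(0,1/2]$, there is a database with at most $m$ facts on which every network that performs the task with margin $\gamma$ has size at least
$$m^e(\gamma/\log m)^C.$$
The task is *nearly quadratic* if it is $e$-hard for every $e<2$. Constants may depend on the theory, the task and $e$.

### 2.4 Complexity of ranking with weighted rules

Let $\mathcal T_\ell$ consist of the clauses

```
p(X,Y) :- q_j(X,Z), r_j(Z,Y), on_j(R).        (j = 1,...,ℓ)
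```

For this theory we consider databases in which the `q_j` and `r_j` facts are certain. Each `on_j` has one fact, whose probability $\theta_j$ is the weight of rule $j$.

**Theorem 1.** *Let $\ell\ge2$. Exact ranking for $\mathcal T_\ell$ has faithful two-layer networks of size $O(m^{2-1/\ell})$. It is $(2-1/\ell)$-hard, even when every rule has weight $1/2$.*

The upper bounds in this theorem and the next are proved in Section 3. The reductions for the lower bounds are in the appendix.

### 2.5 Complexity of ranking with uncertain facts

Call a rule for `p(X,Y)` *simple* if it is polytree-limited, has no constants, contains both `X` and `Y` in its body, and uses a different database predicate in each body literal. Its variables form a forest, with one edge per binary literal.

A simple rule is a *shallow join* if `X` and `Y` have a common neighbor `Z`, and every other neighbor of `Z` occurs in only one literal. The simple rules fall into three classes.

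| Class | Condition | Example body |
|---|---|---|
| I | `X` and `Y` are adjacent or disconnected, or the rule is a shallow join with `Y` in one body literal | `q(X,Z), r(Z,Y)` |
| II | The rule is a shallow join with `Y` in several body literals | `q(X,Z), r(Z,Y), t(Y)` |
| III | All other simple rules | `q(X,Z), r(Z,W), s(W,Y)` |

**Theorem 2.** *Consider a theory consisting of one simple rule.*

1. *In Class I, $K$-ranking has faithful two-layer networks of size $O(m)$, for every $K>1$.*
2. *In Class II, every separation task has faithful two-layer networks of size $O(m)$, but $K$-ranking is nearly quadratic for every $K\ge1$.*
3. *In Class III, $(\eta,1-\eta)$-separation is nearly quadratic for every $\eta\in(0,1/2)$. Hence so is $K$-ranking, for every $K\ge1$.*

This classification cuts across the complexity of inference. The probabilities for the Class II example have a closed formula. The body `q(X,Y), r(Y,U), s(U,V), t(V)` is in Class I, although its probabilities are #P-hard to compute (Dalvi & Suciu, 2007).

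Finally, consider the recursive task on which TensorLog was compared with ProbLog:

```
p(X,Y) :- edge(X,Y).
p(X,Y) :- edge(X,Z), p(Z,Y).
```

**Theorem 3.** *For this theory, $(\eta,1-\eta)$-separation is nearly quadratic for every $\eta\in(0,1/2)$. This holds even when the facts are directed edges between neighboring cells, diagonals included, of a square grid with at most $m$ cells.*

## 3 Efficient ranking by proof counting

### 3.1 Weighted rules

For $\mathcal T_\ell$, let $N_j(x,y)$ be the number of constants $z$ with both `q_j(x,z)` and `r_j(z,y)`. For nonempty $J\subseteq[\ell]$, put $P_J=1-\prod_{j\in J}(1-\theta_j)$. Let $\operatorname{rk}(J)$ be the position of $P_J$ among the distinct values of this form, in increasing order. With $W=(2m)^\ell$, define
$$B(x,y)=\sum_{J\ne\emptyset}W^{\operatorname{rk}(J)}\prod_{j\in J}N_j(x,y).$$

Let $J^*=\{j:N_j(x,y)>0\}$. If $J^*$ is empty, then $B(x,y)=P(x,y)=0$. Otherwise $P(x,y)=P_{J^*}$, and only subsets of $J^*$ contribute to the sum, so
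$$W^{\operatorname{rk}(J^*)}\le B(x,y)<W^{\operatorname{rk}(J^*)+1}.$$
These scores are faithful and rank exactly.

To compute them, call a constant *heavy* if it occurs in more than $m^{1/\ell}$ facts, and *light* otherwise. There are at most $2m$ constants, of which at most $2m^{1-1/\ell}$ are heavy. Give each pair $(x,y)$ with a heavy member its own two-wire path, of weight $B(x,y)$.

For the remaining pairs, create a middle node for each $J$ and each tuple $(z_j)_{j\in J}$. It receives a wire of weight 1 from each light $x$ satisfying all the `q_j(x,z_j)`. It sends a wire of weight $W^{\operatorname{rk}(J)}$ to each light $y$ satisfying all the `r_j(z_j,y)`.

A light constant that occurs in $d$ facts meets $O(d^\ell)=O(d\,m^{1-1/\ell})$ of these wires. The total size is $O(m^{2-1/\ell})$.

### 3.2 Single rules

If `X` and `Y` are adjacent, then $P$ has at most $m$ nonzero entries. If they are disconnected, then $P(x,y)$ is a function of $x$ times a function of $y$. In both cases $P$ itself has a two-layer network of size $O(m)$.

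For a shallow join, divide the body into three groups: the literals containing `Z`, the literals still connected to `Y` after these are removed, and the rest. The groups share no predicates, and no variables other than `X` and `Y`. Thus
$$P(x,y)=f(x)\,h(y)\,H(x,y),\qquad H(x,y)=1-\prod_z(1-a_{xz}c_{zy}).$$
Here $h$ and $f$ are the success probabilities of the second and third groups. The number $c_{zy}$ is the probability of the `Z`–`Y` fact, and $a_{xz}$ is the probability that the other literals containing `Z` succeed. Distinct values of $z$ use disjoint facts, which justifies the product. Together, $a$ and $c$ have at most $m$ nonzero entries.

**Lemma 1.** *For every $\lambda\in(0,1)$, a nonnegative two-layer network of size $O(m)$ computes scores $R$ with $\lambda H\le1-e^{-R}\le H$.*

*Proof.* Put $\phi_d(t)=1-\exp(-\sum_{i=1}^d t^i/i)$. Give $\phi_d(t)/t$ the value 1 at $t=0$. These functions are continuous on $[0,1]$ and increase pointwise to 1 as $d$ grows. By Dini's theorem, some $d$ satisfies $\lambda t\le\phi_d(t)\le t$ throughout $[0,1]$.

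Set $R(x,y)=\sum_z\sum_{i=1}^d a_{xz}^ic_{zy}^i/i$. This takes at most $dm$ wires, and
$$1-e^{-R}=1-\prod_z\bigl(1-\phi_d(a_{xz}c_{zy})\bigr).$$
The upper bound follows. For the lower bound, take independent events of probabilities $a_{xz}c_{zy}$, and retain each one that occurs independently with probability $\lambda$. Some event is retained with probability at least $\lambda H$. ∎

In Class I we have $h=1$. Take $\lambda=1/K$ and $B(x,y)=f(x)R(x,y)$, which is faithful. If $P(x,y)>KP(x,y')$, then $f(x)>0$ and
$$1-e^{-R(x,y)}\ge H(x,y)/K>H(x,y')\ge1-e^{-R(x,y')}.$$
Hence $B(x,y)>B(x,y')$.

In Class II, take $\lambda=(\eta_0/\eta_1)^{1/3}$. Queries with $f(x)<\eta_1$ impose no separation constraint. For the others, round $f(x)$ down to a power $\tilde f$ of $\lambda$. Only $O(1)$ powers occur.

The quantity $\tilde P=\tilde f\,h(y)(1-e^{-R})$ lies in $[\lambda^2P,P]$. It therefore exceeds $\eta_0$ when $P\ge\eta_1$, and does not when $P\le\eta_0$. Moreover, $\tilde P>\eta_0$ is equivalent to $\omega(\tilde f,y)R>1$, where
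$$\omega(\tilde f,y)=\frac{-1}{\ln\bigl(1-\eta_0/(\tilde fh(y))\bigr)}$$
if $\tilde fh(y)>\eta_0$, and $\omega(\tilde f,y)=0$ otherwise.

One rescaled copy of the network for each value of $\tilde f$ computes $\omega R$ and separates strictly. Adding a sufficiently small positive multiple of $f(x)h(y)R(x,y)$ makes it faithful.

## 4 Lower bounds from low-degree polynomials

### 4.1 Types and hard instances

Fix integers $D\ge2$ and $\ell,r\ge1$. A *type* is a pair $(i,v)\in[r]\times\mathbb N^\ell$, where $\mathbb N$ includes 0. The vector $v$ will record $\ell$ proof counts.

Let $\mathcal P$ be the space of real functions $p$ on types such that each $p(i,\cdot)$ is a polynomial of total degree less than $D$. A relation $\prec$ on types is *$D$-rigid* if the constants are the only $p\in\mathcal P$ that satisfy $p(u)\le p(u')$ whenever $u\prec u'$.

Given an integer $k$, put $b=k\ell$ and take a prime $q>b$. The instances have three parts.

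- The set $\mathcal Z=[b]\times\mathbb F_q$. Splitting $[b]$ into $\ell$ groups of size $k$ splits $\mathcal Z$ into blocks $\mathcal Z_1,\dots,\mathcal Z_\ell$.
- The set $\mathcal Y$ of the $q^D$ polynomials over $\mathbb F_q$ of degree less than $D$. Each $y\in\mathcal Y$ has a set $T_y=\{(t,y(t)):t\in[b]\}$. Any $D$ elements of $\mathcal Z$ lie together in at most one $T_y$.
- A set $\mathcal X$ of $q^{D-1}$ queries. Each $x\in\mathcal X$ has a set $S_x\subseteq\mathcal Z$, to be chosen.

Put
$$N(x,y)=\bigl(|S_x\cap T_y\cap\mathcal Z_j|\bigr)_{j\in[\ell]}.$$
The answers are the pairs $(i,y)\in[r]\times\mathcal Y$. For query $x$, the answer $(i,y)$ has type $(i,N(x,y))$. A network *respects* $\prec$ if $B(x,a)\le B(x,a')$ whenever $a$ and $a'$ have types $u\prec u'$ for $x$.

**Theorem 4.** *Let $\prec$ be $D$-rigid. Let $F$ map types to $[0,1]$, with $F(u_0)=0$ and $F(u_1)\ge1/2$ for some types $u_0,u_1$. Give each answer of type $u$ the probability $F(u)$. There are constants $k$ and $C$ such that, for every large prime $q$ and every $\gamma\in(0,1/2]$, the sets $S_x$ can be chosen so that every network that respects $\prec$ and has margin $\gamma$ has size at least*
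$$q^{2D-1}(\gamma/\log q)^C.$$

The proof uses two lemmas. The first writes the scores of a small network in terms of a small family of answer sets. The second shows that every such set looks like a low-degree polynomial to almost every query.

### 4.2 Decomposing a network

**Lemma 2.** *Let a nonnegative network of size $s$ have outputs indexed by $\mathcal Y$, and let $\tau\ge2$ be an integer. There is a family $\mathcal Q$ of at most $s\tau$ subsets of $\mathcal Y$, each of size $\tau$, such that for every input $x$,*
$$B(x,\cdot)=e_x+\sum_{Q\in\mathcal Q}\lambda_{xQ}\mathbf 1_Q.$$
*Here $\lambda_{xQ}\ge0$, and the remainder $e_x$ is nonnegative with fewer than $\tau$ nonzero entries.*

*Proof.* We construct such a decomposition for the vector of path weights from every node to the outputs, in reverse topological order. At a node, start with its unit vector as the remainder if it is an output, and with zero otherwise. Add the weighted decompositions of its successors one wire at a time.

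After each addition, the remainder has fewer than $2\tau$ nonzero entries. While it has at least $\tau$, choose a set $Q$ of $\tau$ of them. Subtract the largest multiple of $\mathbf 1_Q$ that leaves the remainder nonnegative, and put $Q$ in $\mathcal Q$. Each step removes a nonzero entry, so each wire creates at most $\tau$ sets. ∎

### 4.3 Typical sets of answers

Fix $k$. For $\alpha\in(0,1/2)$, put
$$\rho=\lceil2bD\alpha^{-2}\ln q\rceil,\qquad \tau=\lceil(b\rho)^D/\alpha\rceil.$$
For $v\in\{0,\dots,k\}^\ell$, let $\pi(v)=2^{-b}\prod_j\binom{k}{v_j}$. Note that $\pi(v)\ge2^{-b}$. Let $\mu_{x,Q}(v)$ be the fraction of $y\in Q$ with $N(x,y)=v$.

Call $Q\subseteq\mathcal Y$ *typical for $x$* if some polynomial $p$ of degree less than $D$ satisfies
$$|\mu_{x,Q}(v)-\pi(v)p(v)|\le2\alpha\qquad\text{for all }v.$$

**Lemma 3.** *Suppose that $q$ is large in terms of $k,\ell,D$, and that $\rho\le q$. Then the sets $S_x$ can be chosen so that:*

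1. *every $Q\subseteq\mathcal Y$ of size $\tau$ is atypical for fewer than $\tau$ queries;*
2. *$|\mu_{x,\mathcal Y}(v)-\pi(v)|\le\alpha$ for all $x$ and $v$.*

*Proof.* Choose the $S_x$ independently and uniformly among the subsets of $\mathcal Z$. We use McDiarmid's (1989) inequality: if changing the $z$-th of several independent bits changes $\Phi$ by at most $f_z$, then
$$\Pr\bigl[|\Phi-\mathbb E\Phi|>\alpha\bigr]\le2\exp\Bigl(-2\alpha^2\Big/\sum_zf_z^2\Bigr).$$

Fix $x$ and a set $Q$ of size $\tau$. Let $f_z$ be the fraction of $y\in Q$ with $z\in T_y$, so that $\sum_zf_z=b$. The set $U=\{z:f_z>1/\rho\}$ has at most $b\rho$ elements. Since $D$ elements determine $y$, at most $(b\rho)^D\le\alpha\tau$ members of $Q$ have $|T_y\cap U|\ge D$.

Condition on $S_x\cap U$, and consider any other $y\in Q$. Suppose that $a_j$ elements of $T_y\cap U\cap\mathcal Z_j$ are in $S_x$ and $a'_j$ are not. Write $(t)_a$ for the falling factorial. Bayes' rule gives
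$$\Pr[N(x,y)=v\mid S_x\cap U]=\pi(v)\prod_j2^{a_j+a'_j}\frac{(v_j)_{a_j}(k-v_j)_{a'_j}}{(k)_{a_j+a'_j}}.$$
The product is a polynomial in $v$ of degree $|T_y\cap U|<D$. Let $p$ be the sum of these polynomials divided by $\tau$. The conditional mean of $\mu_{x,Q}(v)$ is then within $\alpha$ of $\pi(v)p(v)$.

Changing whether $z\in S_x$ changes $\mu_{x,Q}(v)$ by at most $f_z$, and $\sum_{z\notin U}f_z^2\le b/\rho$. So $Q$ is atypical for $x$ with probability at most
$$2(k+1)^\ell e^{-2\alpha^2\rho/b}\le2(k+1)^\ell q^{-4D}\le q^{-3D}.$$
The queries are independent. Hence the first property fails with probability at most $|\mathcal Y|^\tau|\mathcal X|^\tau q^{-3D\tau}\le q^{-D\tau}$.

For $Q=\mathcal Y$, every $f_z$ equals $1/q$, so $\sum_zf_z^2=b/q\le b/\rho$. The mean of $\mu_{x,\mathcal Y}(v)$ is $\pi(v)$. The second property therefore fails with probability at most $|\mathcal X|q^{-3D}$. The two failure probabilities sum to less than 1. ∎

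### 4.4 Proof of Theorem 4

*Choosing $k$.* Consider the functions $p\in\mathcal P$ with $p(u_0)=0$ and with coefficient vector of norm 1. They form a compact set, and none is constant. By rigidity, the open sets $\{p:p(u)>p(u')\}$ with $u\prec u'$ cover this set. Choose $k$ so that
$$V=[r]\times\{0,\dots,k\}^\ell$$
contains $u_0$, $u_1$ and the types used in a finite subcover. Compactness now gives a constant $\kappa$ such that
$$\max_Vp-\min_Vp\le\kappa\max\{p(u)-p(u'):u,u'\in V,\ u\prec u'\}.\tag{1}$$
By scaling and adding constants, (1) holds for all $p\in\mathcal P$.

*Choosing the instance.* Suppose first that $\gamma\ge q^{-1/8}$. Put $\alpha=c\gamma$, where $c>0$ is a small constant. The implied constants below do not depend on $c$, $\gamma$ or $q$. For large $q$ we have $\rho\le q$ and $\tau\le\alpha|\mathcal Y|$. Choose the sets $S_x$ by Lemma 3.

Suppose, for a contradiction, that a network respects $\prec$, has margin $\gamma$, and has size
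$$s\le\alpha|\mathcal X||\mathcal Y|/\tau^3.\tag{2}$$

*Choosing a query.* Replace each node by two copies, labeled $+$ and $-$. Replace a wire of weight $w$ by two wires of weight $|w|$, which exchange the labels exactly when $w<0$. Starting from the $+$ inputs, this nonnegative network of size $2s$ computes scores $B^+$ and $B^-$ with
$$B=B^+-B^-,\qquad\bar B=B^++B^-.$$

Apply Lemma 2 to each of the $2r$ copies of $\mathcal Y$ among its outputs. This produces at most $4rs\tau$ sets, each atypical for fewer than $\tau$ queries. Some query $x$ therefore has at most $4rs\tau^2/|\mathcal X|$ atypical sets among them.

Fix this $x$, and omit it from the notation for scores. Let $E\subseteq\mathcal Y$ be the union of these atypical sets and the supports of the $2r$ remainders. By (2),
$$|E|\le4rs\tau^3/|\mathcal X|+2r\tau\le6r\alpha|\mathcal Y|.$$
Let $g^\pm$ be the part of $B^\pm$ contributed by typical sets. Then $0\le g^\pm(i,y)\le B^\pm(i,y)$, and the second inequality is an equality when $y\notin E$.

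*Averaging over types.* For $u=(i,v)\in V$, let $A_u$ be the set of answers of type $u$. Lemma 3 gives $|A_u|=(1\pm O(\alpha))\pi(v)|\mathcal Y|$, so $A_u$ is nonempty. Define
$$G(u)=\frac1{\pi(v)|\mathcal Y|}\sum_{a\in A_u}\bigl(g^+(a)-g^-(a)\bigr).$$

If the original network is nonnegative, then $g^-=0$, and we put $M=\max_VG$. Otherwise put $M=\max_a\bar B(a)$. In both cases, each $g^\pm(i,\cdot)$ has mean at most $M$ on $\mathcal Y$. In the nonnegative case, this is because the mean of $g^+(i,\cdot)$ is $\sum_v\pi(v)G(i,v)$.

A term $\lambda\mathbf 1_Q$ of $g^\pm(i,\cdot)$ contributes
$$\pm\frac{\lambda\tau}{|\mathcal Y|}\cdot\frac{\mu_{x,Q}(v)}{\pi(v)}$$
to $G(i,v)$. The second factor is within $2^{b+1}\alpha$ of a polynomial of degree less than $D$. The first factors sum to the mean of $g^\pm(i,\cdot)$. Hence some $p\in\mathcal P$ satisfies
$$\max_V|G-p|=O(\alpha M).\tag{3}$$

We also claim that, for every $u\in V$,
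$$\min_{A_u}B-O(\alpha M)\le G(u)\le\max_{A_u}B+O(\alpha M).\tag{4}$$
In the nonnegative case, $0\le g^+\le B$, and $g^+=B$ on all but an $O(\alpha)$ fraction of $A_u$. Thus
$$(1-O(\alpha))\min_{A_u}B\le G(u)\le(1+O(\alpha))\max_{A_u}B.$$
Dividing by the factors $1\pm O(\alpha)$ and using $0\le G(u)\le M$ gives (4).

In the signed case, $B$ and $g^+-g^-$ are both bounded by $M$ in absolute value, and they agree on all but an $O(\alpha)$ fraction of $A_u$. So $G(u)$ is within $O(\alpha M)$ of the mean of $B$ on $A_u$, which again gives (4).

*The contradiction.* If $u\prec u'$ in $V$, then $\max_{A_u}B\le\min_{A_{u'}}B$. By (3) and (4), $p(u)-p(u')\le O(\alpha M)$. By (1) and (3),
$$\max_VG-\min_VG=O(\alpha M).\tag{5}$$
Let $a_0$ maximize $B$ on $A_{u_0}$, and let $a_1$ minimize $B$ on $A_{u_1}$. Then (4) and (5) give
$$B(a_1)-B(a_0)\le O(\alpha M).\tag{6}$$

In the signed case, the margin makes this difference strictly greater than $\gamma M$. In the nonnegative case, (4) and (5) give $B(a_0)\ge M-O(\alpha M)\ge M/2$. The margin then gives $B(a_1)>B(a_0)$, and makes the difference strictly greater than $\gamma M/2$. Either conclusion contradicts (6) when $c$ is small enough.

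Thus (2) is false. Since $|\mathcal X||\mathcal Y|=q^{2D-1}$, and $\tau$ is bounded by a fixed power of $(\log q)/\gamma$, the stated bound follows.

Finally, suppose that $\gamma<q^{-1/8}$. Use the instance built for $\gamma=1/2$, and take $C\ge16D$. The claimed bound is below 1. The types $u_0$ and $u_1$ both occur, so the margin forces at least one wire. ∎

The failure is not confined to a few queries. If the order and margin conditions are imposed only on a subset $\mathcal X'\subseteq\mathcal X$, choosing $x$ from $\mathcal X'$ gives the same bound multiplied by $|\mathcal X'|/|\mathcal X|$.

## 5 Related Work

### 5.1 Substitutes for possible-worlds inference

Cohen et al. (2017) motivate proof counting by the hardness of possible-worlds inference. Dalvi and Suciu (2007) classify that hardness for conjunctive queries without repeated predicates.

The closest work in aim is that of Gatterbauer and Suciu (2017). They replace probabilities by efficiently computable propagation scores, prove that these are upper bounds, and find experimentally that they rank well. Their scores apply a nonlinear independent-or operation at intermediate steps, so our lower bounds do not apply to them. We know of no earlier superlinear lower bound for ranking possible-worlds probabilities by proof counts with freely chosen weights.

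### 5.2 Linear circuits

Jukna and Sergeev (2013) survey the complexity of linear circuits. The classical method of Nechiporuk, Mehlhorn (1979) and Pippenger (1980) gives lower bounds for matrices with no large all-ones rectangle. Lemma 2 is a weighted decomposition in the spirit of that method.

Find et al. (2016) give $n\times n$ matrices with OR-circuits of size $O(n)$ whose SUM-circuits need size $\Omega(n^{3/2}/\log^2n)$. This shows that removing duplicate proofs can be expensive. However, no separation of that kind, whatever its exponent, bounds the cost of ranking. Counting paths in the OR-circuit already puts every 1-entry above every 0-entry. Our bounds hold simultaneously for all score matrices with the required order and margin.

### 5.3 Polynomials and lifting

The reduction from matrices to low-degree functions follows a theme of Sherstov's (2011) pattern matrix method, and of the junta approximations of Chan et al. (2016) and Göös et al. (2016). Those results bound communication or rank-like quantities, such as the number of middle nodes in a two-layer network. That number never needs to exceed the number of queries. Theorem 4 bounds wires at arbitrary depth, and comes within logarithmic factors of the number of query–answer pairs.

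The sets $T_y$ are the designs of Nisan and Wigderson (1994). Averaging over proof counts is the symmetrization of Minsky and Papert (1969). Lemma 4 below is a gap version of their one-in-a-box theorem, of the kind used by Vereshchagin (1992). The heavy–light split in Section 3.1 is standard; see Alon, Yuster, and Zwick (1997).

## 6 Concluding Remarks

With suitable weights, a TensorLog program of linear size can rank the answers to one join almost as possible worlds do. This stops being true after small changes to the theory. A second weighted rule over certain facts raises the exponent to $3/2$. Over uncertain facts, a condition on the answer or a third link in the chain makes ranking nearly quadratic. These limits concern what the model can represent, so better optimization cannot remove them.

Some dependence on the margin is necessary in Theorem 4. For $\ell=D=2$ and rule weights $1/2$, the score $3kN_1N_2+N_1+N_2$ ranks exactly. Two evaluations determine $y$, so the linear map defined by $N_1N_2$ reduces to $k^2$ products of $q\times q$ matrices. Strassen's (1969) algorithm computes it with $O(q^{2.81})$ signed wires, whereas constant margin requires about $q^3$.

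Our bounds are asymptotic and worst-case, and the hard databases are chosen at random. They do not cover nonlinear neural predicates called from inside a program. We leave open the classification of rules with repeated predicates, and of general theories with several clauses.

## Appendix A. Proofs

We first give a rigid relation. When $r=1$ we omit the first component of types and answers. Write $|v|_0$ for the number of nonzero coordinates of $v$.

**Lemma 4.** *Let $r=1$ and $\ell\ge D\ge2$. Put $u\prec v$ when $|u|_0=D-1$ and $|v|_0=\ell$. This relation is $D$-rigid.*

*Proof.* Suppose that a nonconstant $p\in\mathcal P$ satisfies $p(u)\le p(v)$ whenever $u\prec v$. Then $p$ is bounded above on $\{|u|_0=D-1\}$ and bounded below on $\{|v|_0=\ell\}$. Both sets are closed under multiplication by positive integers. The top homogeneous part $p^*$ of $p$ is therefore nonpositive on the first set and nonnegative on the second.

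By homogeneity and continuity, $p^*$ is nonnegative on the whole nonnegative orthant. It thus vanishes on the first set, and hence on every coordinate subspace of dimension $D-1$. Each monomial of $p^*$ involves at most $D-1$ variables, so it survives restriction to one of these subspaces. Therefore $p^*=0$, a contradiction. ∎

Each reduction below builds a database whose probabilities, on the queries and answers of Section 4.1, are given by a function $F$ of the type. Ignoring the other inputs and outputs of a network preserves its margin, so Theorem 4 applies.

For Theorems 1 and 2, the databases have $O(q^D)$ facts. Bertrand's postulate gives a prime $q=\Theta(m^{1/D})$ for which there are at most $m$ facts. Theorem 4 then gives $(2-1/D)$-hardness.

### Lower bound in Theorem 1

Take $D=\ell$ and $r=1$. Include `q_j(x,z)` for $z\in S_x\cap\mathcal Z_j$, and `r_j(z,y)` for $z\in T_y\cap\mathcal Z_j$. With rule weights $1/2$, we have $F(v)=1-2^{-|v|_0}$. Every network that ranks exactly respects the relation of Lemma 4. ∎

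### Lower bounds in Theorem 2

Fix any $D\ge2$, and give the variables disjoint domains. We specify domains on a subtree of the rule, and facts for its edges and possibly one further literal. Every other variable gets a one-element domain. Every other literal gets all facts over the domains of its variables, with probability 1.

Since the rule is a forest, each unspecified binary literal has a variable with a one-element domain. The unspecified literals therefore add $O(q^D)$ facts, and they always succeed.

Let `Z` be the first variable after `X` on the path to `Y`. In every case, `X` has domain $\mathcal X$ and `Z` has domain $\mathcal Z$. The literal between them has the certain facts $(x,z)$ with $z\in S_x$.

*Class II.* Take $r=2$ and $\ell=1$, and put
$$\beta=\frac1{2K},\qquad\theta=\frac{\beta}{2KD}.$$
Give `Y` the domain $[2]\times\mathcal Y$. For $z\in T_y$, join $z$ to $(1,y)$ with probability 1, and to $(2,y)$ with probability $\theta$.

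Choose a second literal containing `Y`. Its other variable, if there is one, has a one-element domain. Give it one fact per answer, of probability $\beta$ for $(1,y)$ and probability 1 for $(2,y)$. Then
$$F(1,v)=\beta\cdot\mathbf 1[v>0],\qquad F(2,v)=1-(1-\theta)^v.$$

Put $u\prec u'$ when $KF(u)<F(u')$. Every $K$-ranking network respects this relation. To see that it is $D$-rigid, choose $t$ with $F(2,t)>1/2$. For all $1\le j\le D$ and $v\ge1$,
$$(1,0)\prec(2,j)\prec(1,v)\prec(2,t).$$
Suppose that $p\in\mathcal P$ obeys these inequalities. Then $p(1,\cdot)$ is bounded on the positive integers, so it is constant. The polynomial $p(2,\cdot)$ takes that same value at $D$ points and has degree less than $D$. Hence $p$ is constant.

*Class III.* Take $r=1$ and $\theta=\eta/D$. Choose $\ell\ge D$ with $(1-\theta)^\ell\le\eta$. We will realize
$$F(v)=1-(1-\theta)^{|v|_0}.\tag{7}$$
This is at most $\eta$ when $|v|_0=D-1$, and at least $1-\eta$ when $|v|_0=\ell$. A separating network therefore respects the relation of Lemma 4.

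Suppose first that `X` and `Y` are at distance 2. Since the rule is not a shallow join, `Z` has another neighbor `W` that occurs in a second literal. Give `Y` the domain $\mathcal Y$ and `W` the domain $[\ell]$. With certain facts, join $z$ to $y$ when $z\in T_y$, and join $z$ to $j$ when $z\in\mathcal Z_j$. Give the second literal containing `W` one fact for each $j$, of probability $\theta$. This realizes (7).

Otherwise the path is `X`, `Z`, `W_1`, …, `W_h`, `Y`, with $h\ge1$. Give `Y` the domain $\mathcal Y$, and give each `W_i` a copy of $\mathcal Y\times[\ell]$. With certain facts, join $z$ to $(y,j)$ in the first copy when $z\in T_y\cap\mathcal Z_j$, and join consecutive copies by the identity. Join $(y,j)$ in the last copy to $y$ with probability $\theta$. This also realizes (7).

Since $D$ was arbitrary, the tasks in both classes are nearly quadratic. ∎

### Proof of Theorem 3

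Use the parameters of Class III. We realize (7) by a drawing with horizontal and vertical segments on the integer lattice. Each segment is a path of certain edges in both directions, and parallel segments are disjoint. Crossing segments are connected only where stated.

Let $n=\lceil q^{D/2}\rceil$. Stack $n$ bands, each with $|\mathcal Z|+1$ rows. Each band has one horizontal segment for every $z\in\mathcal Z$, and one spare row. At the left, add a vertical segment for every $z$, joined by certain edges in both directions to all the horizontal segments for $z$.

Assign at most $n$ queries and $n$ answers to each band.

- A query $x$ gets a vertical segment across its band. Certain one-way edges lead from it to the horizontal segments for $z\in S_x$.
- An answer $y$ gets $\ell$ consecutive vertical segments across its band. The $j$-th receives certain one-way edges from the horizontal segments for $z\in T_y\cap\mathcal Z_j$. Each of the $\ell$ segments sends one edge of probability $\theta$ into a short horizontal segment for $y$ in the spare row.

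Represent $x$ by a point of its vertical segment, and $y$ by a point of its short segment. The probability of a path from $x$ to $y$ is then given by (7).

It remains to realize the crossings. Map a point $(a,c)$ of a horizontal segment to the cell $(a+c,\,a-c)$. Map a point $(a,c)$ of a vertical segment to $(a+c+1,\,a-c)$. Both maps are injective, and their images are disjoint by parity. Consecutive points of a segment become diagonal neighbors, and the two cells of a crossing are adjacent. Thus every required edge joins neighboring cells.

The drawing has height $O(q^{D/2+1})$ and width $O(q^{D/2})$, so its image fits in a square grid with $O(q^{D+2})$ cells and edges. Taking $q=\Theta(m^{1/(D+2)})$ in Theorem 4 shows that separation is $(2D-1)/(D+2)$-hard. This exponent tends to 2 as $D$ grows. ∎
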